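\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{Blind Multi-Band Sampling at the Minimal Rate:\\
Lower Bounds on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishali and Eldar showed that a signal with $N$ bands of width at
most $B$ and unknown locations is determined by $2N$ cosets of the
Nyquist grid, and that the rate $2NB$ is minimal. We prove that no
choice of pattern makes their sampler well conditioned when $N$ is
large. If it keeps at most half of the grid, its condition number is
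at least $\exp((\sqrt N-1)/2)$. A bound $\exp(c\sqrt N)$ also holds
for $2N$ channels of rate $B$ with arbitrary real delays, provided
that the Nyquist rate is at least $16N^2B$. At fixed spectral
occupation of at most $1/5$, every subset of the Nyquist grid with
the minimal density, periodic or not, has condition number at least
$\exp(N^{1/4-o(1)})$. For randomized patterns of prime length $L$ and
supports that do not depend on the draw, the order $\sqrt N$ of the
logarithmic noise gain is optimal in root mean square, up to a factor
$\log L$. The optimal order for a single deterministic pattern
remains open.
\end{abstract}

\section{Introduction}

Landau's theorem \cite{Landau} states that stable sampling of signals
with a known spectral support requires a rate at least equal to the
measure of that support. For $N$ bands of width $B$ this rate is
$NB$. Mishali and Eldar \cite{ME} proved that it doubles when the
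band locations are unknown. They also showed that multi-coset
sampling, which keeps $p$ out of every $L$ Nyquist samples
\cite{FB,VB}, determines such signals with $p=2N$. It suffices that
each of the $L$ frequency bins be at least $B$ wide, and that the
pattern of retained samples be universal.

Universality says that certain submatrices of the Fourier matrix are
invertible. It holds for every pattern when $L$ is prime \cite{Tao},
and it has been characterized for prime powers \cite{OSW,ACM}. It
says nothing about the size of the inverses, which governs the effect
of noise. The bunched pattern, made of consecutive samples, is
universal but exponentially ill conditioned \cite{Moitra,Barnett,SU}.
Its poor conditioning is noted in \cite{ME}, where random patterns
are proposed instead. This raises the question of how much can be
gained by choosing the pattern well.

The lower bounds that we know of for \emph{all} patterns come from
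counting, moment and pigeonhole arguments, and grow at most
polynomially in $L$; see, for example, \cite{FM,DT}. Olevskii and
Ulanovskii \cite{OU} showed, qualitatively, that stable universal
sampling fails for arbitrary spectra of small measure. Faster growth
is known for random matrices. Tucci and Whiting \cite{TW} proved that
the least singular value of a random $p\times p$ Vandermonde matrix
with nodes on the unit circle is typically at most $\exp(-c\sqrt p)$.
In the related setting of real phase retrieval, Balan and Wang
\cite{BW} conjectured exponential instability for every frame of
minimal size; see \cite{WHY} for random frames.

We begin by proving that every multi-coset sampler with the
parameters of \cite{ME} and with $p=2N\le L/2$ has condition number
at least $\exp((\sqrt N-1)/2)$. In matrix terms, \emph{any $p\le L/2$
rows of the $L\times L$ Fourier matrix contain a square submatrix of
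order $p$ with condition number at least
$\exp((\sqrt{p/2}-1)/2)$.} To our knowledge this is the first
superpolynomial bound that holds for every choice of rows. Each spare
coset lowers the exponent by at most $1/2$.

We then examine two ways around this bound. The first is to leave the
Nyquist grid. When the Nyquist rate is at least $16N^2B$, we show
that a periodic sampler with arbitrary delays needs on the order of
$N^2/\log^2N$ channels, at least, to have a condition number
polynomial in $N$ at the minimal rate. The second is to stay on the
grid and use a long period, or none. At fixed occupation of at most
$1/5$, polynomial conditioning then requires a relative excess rate
of at least $(\log N)^{-2-o(1)}$.

Two constructions complement the lower bounds. For prime $L$, a
randomly dilated bunched pattern attains the exponent $\sqrt N$, up
to a factor $\log L$, on each fixed support. At fixed occupation,
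explicit patterns with a higher but still sub-Nyquist rate attain any
positive power of $N$ in the exponent, on all supports at once.

Our main tool is an inequality between the conditioning of a matrix
and the trace of a unitary operator that maps most of its columns to
other columns. Its scalar case rests on the classical relation
between the size of a polynomial and the power sums of its zeros,
which goes back to Erd\H{o}s and Tur\'an \cite{ET}. Vandermonde
matrices are likewise estimated through this polynomial in \cite{TW}.
The point here is that a blind sampler must handle equally spaced
bands of \emph{every} spacing, and for some spacing any pattern
fluctuates as much as a random one. We take the fluctuation estimates
from Parseval's identity, from the power sum method
\cite{Cassels,Montgomery}, and from Roth's argument for arithmetic
progressions \cite{Roth}.

Section~\ref{SecPrelim} defines the condition number and reduces
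periodic sampling to matrices. Section~\ref{SecMin} proves the trace
inequality and applies it to periodic samplers, and
Section~\ref{SecLong} treats arbitrary subsets of the grid. The
constructions are given and compared with the bounds in
Section~\ref{SecUpper}.

\section{Preliminaries and Problem formulation}\label{SecPrelim}

\subsection{Notation}

Vectors and matrices are written in boldface. We put
$e(u)=\exp(j2\pi u)$, $u_+=\max(u,0)$ and $\Z_L=\Z/L\Z$. Logarithms
are natural. The matrix $\mb A_S$ consists of the columns of $\mb A$
indexed by $S$. The pseudo-inverse is $\mb A^\dag$, the Frobenius
norm is $\|\cdot\|_F$, and
$\sigma_{\min}(\mb A)=\min_{\|\mb v\|=1}\|\mb A\mb v\|$. For a set
$R\subset\mathbb R$, the sequence of samples of $x$ on $R$ is $x_R$,
and $D^-(R)$ is the lower Beurling density.

\subsection{Multi-band signals}

All signals are complex valued, have finite energy, and are
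bandlimited to $\cF=[0,1/T]$. The class $\cM$ contains those whose
Fourier transform $X(f)$ vanishes outside some $N$ intervals, each of
length at most $B$. Its occupation is $\Omega=NBT$. The larger class
$\cN$ allows any $N$ intervals of total length at most $\Omega/T$. By
\cite{ME}, stable sampling of either class requires
$D^-(R)\ge 2NB=2\Omega/T$.

\subsection{Problem formulation}

Let $\alpha$ and $\beta$ be the best constants in the stability
condition of \cite{ME},
\begin{equation}\label{stab}
\alpha\|x-y\|^2\le\|x_R-y_R\|^2\le\beta\|x-y\|^2,\qquad x,y\in\cM.
\end{equation}
The \emph{condition number} of $R$ is $\kappa(R)=\sqrt{\beta/\alpha}$,
with $\kappa(R)=\infty$ if $\alpha=0$. Replacing $\cM$ by $\cN$
defines $\kappa_{\cN}(R)\ge\kappa(R)$. Noise of norm $\|x_R-y_R\|/2$
can make $x$ and $y$ indistinguishable. A large condition number
therefore limits the worst-case accuracy of every reconstruction
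method, including the algorithms SBR2 and SBR4 of \cite{ME}. We wish
to bound $\kappa(R)$ from below when the rate is at or near $2NB$.

\subsection{Periodic sampling}

A sampler with $p$ channels and period $P$ uses the set
\[
R=\{(\tau_i+n)P:\ 1\le i\le p,\ n\in\Z\},
\]
where the delays $\tau_i\in[0,1)$ are distinct. Its rate is $p/P$.
Put $L=\lfloor P/T\rfloor$ and $m=\lceil PB\rceil$, and define
\[
\mb A_{ik}=e(\tau_ik)\quad(0\le k<L),\qquad
\gamma(d)=\sum_{i=1}^p e(\tau_id).
\]
Multi-coset sampling with a pattern $C=\{c_i\}\subset\Z_L$ is the case
$P=LT$, $\tau_i=c_i/L$. The parameter selection of \cite{ME} is
$L\le1/(BT)$, that is, $m=1$.

Suppose that $X$ vanishes outside $[0,L/P]$, and let
$\mb x_k(f)=X(f+k/P)$. Fourier inversion gives
\[
x((\tau_i+n)P)=\int_0^{1/P}e(f\tau_iP)\,(\mb A\mb x(f))_i\,e(fnP)\,df.
\]
Hence, by Parseval's identity,
\begin{equation}\label{fiber}
\|x_R\|^2=\frac1P\int_0^{1/P}\|\mb A\mb x(f)\|^2df,\qquad
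\|x\|^2=\int_0^{1/P}\|\mb x(f)\|^2df.
\end{equation}
Every column of $\mb A$ has norm $\sqrt p$. We define the \emph{noise
gain} of a support $S\subset\{0,\dots,L-1\}$ as
\[
g(S)=\sqrt p\,/\,\sigma_{\min}(\mb A_S)\ge1.
\]
It is at most the usual condition number of $\mb A_S$. We call $S$
\emph{admissible} if it is a disjoint union of $2N$ runs of $m$
consecutive integers.

\begin{lemma}\label{LemRed}
For every admissible $S$ we have $\kappa(R)\ge g(S)$.
\end{lemma}

\begin{IEEEproof}
Let $w=B-(m-1)/P$, so that $0<w\le1/P$. Given $\mb v$ supported on
$S$, set $\mb x(f)=\mb v$ for $0\le f<w$ and $\mb x(f)=0$ otherwise.
Each run of $S$ contributes spectrum within an interval of length
$B$. Thus $x$ is a difference of two signals in $\cM$, and
(\ref{fiber}) gives $\alpha\le\sigma_{\min}^2(\mb A_S)/P$. Taking a
coordinate vector for $\mb v$ gives $\beta\ge p/P$.
\end{IEEEproof}

In particular, $\kappa(R)=\infty$ if an admissible set exists and
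$p<2Nm$. We write $p=2Nm+r$ and call $r\ge0$ the number of
\emph{spare} channels.

\section{Conditioning at the minimal rate}\label{SecMin}

We first prove an inequality for general matrices. It is then applied
to multi-coset patterns and to arbitrary delays.

\subsection{A trace inequality}

\begin{proposition}\label{PropTrace}
Let $\mb V$ be a $p\times s$ matrix, $s\le p$, whose columns
$\mb v_k$, $k\in S$, have norm $\sqrt p$, and let
$g=\sqrt p/\sigma_{\min}(\mb V)$. Let $S'\subset S$ and let
$\psi:S'\to S$ be injective and without fixed points. Suppose that a
unitary matrix $\mb U$ satisfies $\mb U\mb v_k=\mb v_{\psi(k)}$ for
all $k\in S'$. Then, for every $b\ge\max(1,|S\setminus S'|)$,
\begin{equation}\label{trace}
1+2\log g\ \ge\ \frac{|\tr\mb U|-(p-s)}{b}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We may assume that $\mb V$ has full column rank. The matrix
$\mb M=\mb V^\dag\mb U\mb V$ is similar to the compression of $\mb U$
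to the range of $\mb V$. Its eigenvalues therefore lie in the closed
unit disc. The compression of $\mb U$ to the orthogonal complement is
a contraction in dimension $p-s$, so
\begin{equation}\label{trM}
|\tr\mb M|\ge|\tr\mb U|-(p-s).
\end{equation}

For $k\in S'$, the $k$th column of $\mb M$ is the coordinate vector
$\mb e_{\psi(k)}$. Each of the other $b_0=|S\setminus S'|$ columns has
norm at most $\|\mb V^\dag\|\sqrt p=g$. Let $\mb J$ be obtained from
$\mb M$ by setting these $b_0$ columns to zero. Then $\|\mb J\|\le1$
and $\tr\mb J=0$. If $b_0=0$, the right side of (\ref{trace}) is not
positive, by (\ref{trM}), and we are done. Otherwise write
\[
\mb M=\mb J+\mb G\mb E^T,
\]
where $\mb E$ has the columns $\mb e_k$, $k\notin S'$, and
$\mb G=\mb M\mb E$. Note that $\|\mb G\|_F^2\le b_0g^2$.

For $|z|<1$ define the $b_0\times b_0$ matrix
\[
\boldsymbol\Phi(z)=\mb I-z\mb E^T(\mb I-z\mb J)^{-1}\mb G
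=\mb I-\sum_{n\ge0}z^{n+1}\mb E^T\mb J^n\mb G.
\]
Row $k$ of $\mb E^T\mb J^n\mb G$ is row $l$ of $\mb G$ if
$\psi^n(l)=k$, and is zero if there is no such $l$. The iterates of
$l$ stop when they leave $S'$, so each row of $\mb G$ appears for at
most one pair $(k,n)$. Consequently $\boldsymbol\Phi$ is a polynomial,
and
\[
\int_0^1\|\boldsymbol\Phi(e(u))\|_F^2\,du\le b_0+\|\mb G\|_F^2
\le2b_0g^2.
\]
Let $\varphi=\det\boldsymbol\Phi$. The inequality of arithmetic and
geometric means, applied to the squared singular values of
$\boldsymbol\Phi$, yields
\begin{equation}\label{upperphi}
\int_0^1|\varphi(e(u))|^{2/b_0}du\le2g^2.
\end{equation}

We now bound this integral from below. Since
$\det(\mb I-z\mb M)=\det(\mb I-z\mb J)\,\varphi(z)$, the polynomial
$\varphi$ has no zeros in $|z|<1$. Moreover, $\varphi(0)=1$ and
$\varphi'(0)=-\tr(\mb E^T\mb G)=-\tr\mb M$. Thus
$\varphi(z)=\prod_i(1-\zeta_iz)$, with $|\zeta_i|\le1$ and
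$\sum_i\zeta_i=\tr\mb M$. In $L^2[0,1]$ we have
\[
\log|\varphi(e(u))|=-\operatorname{Re}\sum_{n\ge1}\frac{e(nu)}{n}
\sum_i\zeta_i^n.
\]
Consider the probability density $w(u)=1-\cos(2\pi u+\omega)$, where
$\tr\mb M=|\tr\mb M|\exp(j\omega)$. The last expansion, and the
identity $\log(1-\cos t)=-\log2-2\sum_{n\ge1}\cos(nt)/n$, give
\[
\int_0^1w\log|\varphi|\,du=\tfrac12|\tr\mb M|,\qquad
\int_0^1w\log w\,du=1-\log2.
\]
By Jensen's inequality,
\[
\log\int_0^1|\varphi|^{2/b_0}du\ \ge\
\int_0^1w\log\frac{|\varphi|^{2/b_0}}{w}\,du
=\frac{|\tr\mb M|}{b_0}-1+\log2.
\]
Together with (\ref{upperphi}) this shows that
$1+2\log g\ge|\tr\mb M|/b$, and (\ref{trM}) completes the proof.
\end{IEEEproof}

We shall take $\mb V=\mb A_S$ and
$\mb U=\operatorname{diag}(e(\tau_id))$. This matrix has trace
$\gamma(d)$ and maps column $k$ to column $k+d$. It remains to find a
spacing $d$ with large $|\gamma(d)|$, and a support that is almost
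invariant under a shift by $d$.

\subsection{Multi-coset patterns}

\begin{theorem}[Every pattern]\label{ThMain}
Let $R$ be a multi-coset set with $L\le1/(BT)$ and any pattern of
$p=2N+r\le L$ cosets. Then
\begin{equation}\label{main}
1+2\log\kappa(R)\ \ge\ \sqrt{\frac{p(L-p)}{L-1}}-r.
\end{equation}
In particular, $\kappa(R)\ge\exp((\sqrt N-r-1)/2)$ if $p\le L/2$.
\end{theorem}

\begin{IEEEproof}
For $d\ne0$ in $\Z_L$, list $\Z_L$ by going through the cosets of the
subgroup generated by $d$, each in the order $k,k+d,k+2d,\dots$. Let
$S_d$ consist of the first $2N$ entries. It is admissible, since
$m=1$. At most one $k\in S_d$ has $k+d\notin S_d$. The columns of
$\mb A$ depend only on $k$ modulo $L$, so Proposition~\ref{PropTrace}
applies with $\psi(k)=k+d \bmod L$ and $b=1$:
\begin{equation}\label{eachd}
1+2\log g(S_d)\ge|\gamma(d)|-r.
\end{equation}
Parseval's identity gives
\begin{equation}\label{parseval}
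\frac1{L-1}\sum_{d=1}^{L-1}|\gamma(d)|^2=\frac{p(L-p)}{L-1}.
\end{equation}
Choose $d$ that maximizes $|\gamma(d)|$ and apply Lemma~\ref{LemRed}.
\end{IEEEproof}

The argument does not use the parity of $|S_d|$, and so it also
proves the matrix statement in the introduction. The bad support is
found by a single discrete Fourier transform of the pattern. The
bound is weak for the value $N=4$ used in the experiments of
\cite{ME}. For $N=200$, $r=0$ and $L=10^4$ it exceeds $10^4$.

\subsection{Arbitrary delays}

The proof above used the grid to reduce frequencies modulo $L$. If
the spectrum is sparse enough, a long progression of bands fits into
$\cF$ without this reduction.

\begin{theorem}[Periodic samplers]\label{ThDelay}
Let $R$ have any period, arbitrary delays, and $p=2Nm+r$ channels.
\begin{enumerate}
\item If $L\ge4p$, then
\[
1+2\log\kappa(R)\ge\frac{\sqrt{p/2}-r}{m\,(1+8Np/L)}.
\]
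\item If $1\le q\le p/2$ is an integer and
$L\ge2N\lceil(2\mathrm{e}p/q)^q\rceil$, then
\[
1+2\log\kappa(R)\ge\frac{\sqrt{qp/(2\mathrm{e})}-r}{m}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use the following standard power sum estimates
\cite{Cassels,Montgomery}, which are proved in Appendix~\ref{AppPower}.

\begin{lemma}\label{LemPower}
Some $1\le d\le2p$ satisfies $|\gamma(d)|^2\ge p/2$. For every integer
$1\le q\le p/2$, some $1\le d\le\lceil(2\mathrm{e}p/q)^q\rceil$
satisfies $|\gamma(d)|^2\ge qp/(2\mathrm{e})$.
\end{lemma}

Take $d$ from the corresponding part of the lemma, and put $s=2Nm$.
Under either hypothesis, $d\le L$ and $s\le L$. We construct an
admissible $S$ and bound the number $b_0$ of $k\in S$ with
$k+d\notin S$.

If $d<m$, take $S=\{0,\dots,s-1\}$. Then $b_0<m$.

If $d\ge m$, put $n=\lfloor L/d\rfloor$ and consider the runs of
length $m$ that start at
\[
am+id,\qquad 0\le a<\lfloor d/m\rfloor,\quad 0\le i<n.
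\]
They are disjoint and lie in $\{0,\dots,L-1\}$. In case 1) there are
at least $(d/2m)(L/2d)\ge2N$ of them, and in case 2) we have
$n\ge2N$. Let $S$ be the union of the first $2N$ runs in the
lexicographic order of $(a,i)$. For each value of $a$ that occurs,
all runs but the last are mapped into $S$ by the shift. Hence
$b_0\le m\lceil2N/n\rceil$. In case 2) this equals $m$. In case 1) we
have $n\ge L/(2d)\ge L/(4p)$, so $b_0\le m(1+8Np/L)$.

Both claims now follow from Proposition~\ref{PropTrace} and
Lemma~\ref{LemRed}.
\end{IEEEproof}

Suppose that the rate is exactly $2NB$ and that $1/(BT)\ge16N^2$.
Then $p=2NPB\le2Nm$, so $\kappa(R)$ is finite only if $PB=m$ and
$r=0$. In that case $L\ge16N^2m=8Np$, and part 1) becomes
\begin{equation}\label{channels}
1+2\log\kappa(R)\ \ge\ \frac{N}{\sqrt{2p}}.
\end{equation}
For $p=2N$ the right side is $\sqrt N/2$. A condition number
polynomial in $N$ requires $p$ to be at least a constant multiple of
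$N^2/\log^2N$. Part 2) shows that the bound keeps growing as the
Nyquist rate increases.

\section{Patterns of arbitrary period}\label{SecLong}

For a long period, the sums $\gamma(d)$ can be small compared with
$m$, and the trace inequality loses its force. On the Nyquist grid it
can be replaced by a local count along arithmetic progressions.

\begin{theorem}[Every subset of the grid]\label{ThLong}
There is an absolute constant $c>0$ with the following property. Let
$\Omega\le1/5$, and let $R\subset T\Z$ have $D^-(R)=(1+\eta)2NB$ with
$\eta\ge0$. Let $\ell\ge2$ be an integer with $\eta\ell\le1/80$ and
$\ell\le\sqrt N/9$. Then
\begin{equation}\label{long}
\log\kappa(R)\ \ge\ c\,\frac{\sqrt{\Omega\ell}}{\log\ell}
-\log\frac{\ell}{\Omega}.
\end{equation}
The same bound holds for $\kappa_{\cN}(R)$ when the condition
$\ell\le\sqrt N/9$ is relaxed to $\ell\le N/2$.
\end{theorem}

The proof combines Landau's eigenvalue count \cite{Landau} with
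Roth's variance estimate \cite{Roth}. The first excludes only
\emph{shortages} of samples, while the second produces deviations of
unknown sign, so an additional step is needed to connect them.

We use one external result. Let $\Pi$ be the orthogonal projection of
$\ell^2(\Z)$ onto the sequences with spectrum in $[0,\vartheta]$,
where $0<\vartheta<1$. Let $D_n$ be the projection onto $n$
consecutive coordinates. The operator $\Pi D_n\Pi$ has eigenvalues in
$[0,1]$, rank at most $n$ and trace $\vartheta n$. By
\cite[Theorem~1]{KRD}, there is an absolute constant $C_0$ such that,
for $0<\epsilon<1/2$,
\begin{equation}\label{plunge}
\#\{\text{eigenvalues in }(\epsilon,1-\epsilon)\}
\le C_0\log(4n)\log(1/\epsilon).
\end{equation}

\begin{IEEEproof}
Rescale time so that $T=1$. Then $\|x\|^2=\sum_{n\in\Z}|x(n)|^2$. Put
$\theta=D^-(R)$, so that $2\Omega\le\theta\le1/2$. Let
$\alpha,\beta,\kappa$ refer to the class under consideration, and
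assume that $\kappa<\infty$.

\emph{Step 1: a stationary version of $R$.} Choose integer intervals
of growing length on which the density of $R$ tends to $\theta$.
Shift a uniformly chosen point of such an interval to the origin, and
pass to a weak limit of the resulting laws on $\{0,1\}^{\Z}$. This
gives a stationary random set $R'$ with $\Pr(0\in R')=\theta$. Almost
surely $R'$ is a pointwise limit of shifts of $R$. Both signal classes
are shift invariant, so $R'$ satisfies (\ref{stab}) with the same
constants, by dominated convergence. Since
$\E\|x_{R'}\|^2=\theta\|x\|^2$, we have $\beta\ge\theta$, and hence
$\alpha\ge\theta/\kappa^2$.

\emph{Step 2: a progression with large variance.} The covariance of
the indicator of $R'$ is the Fourier transform of a positive measure
$\mu$ on $[0,1)$ of mass $\theta(1-\theta)$. The number of points of
$R'$ in $\{0,d,\dots,(\ell-1)d\}$ has variance
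\[
V_d=\int\Bigl|\sum_{n=0}^{\ell-1}e(ndf)\Bigr|^2d\mu(f).
\]
By Dirichlet's theorem, for each $f$ there is $1\le d\le2\ell$ such
that $df$ is within $1/(2\ell)$ of an integer. For that $d$ the
integrand is at least $(2\ell/\pi)^2$. Therefore
$\sum_{d\le2\ell}V_d\ge(2\ell/\pi)^2\theta/2$, and we can fix
$d\le2\ell$ with
\begin{equation}\label{varlow}
V_d\ge\theta\ell/10.
\end{equation}

\emph{Step 3: no large shortage.} Put $\vartheta=d\lfloor2N/d\rfloor B$
for the class $\cM$, and $\vartheta=2\Omega$ for the class $\cN$. In
the first case $\theta-\vartheta\le\theta(\eta+\ell/N)$, and in the
second $\theta-\vartheta\le\theta\eta$. In both cases the hypotheses
give
\begin{equation}\label{slack}
0\le(\theta-\vartheta)\ell\le\theta/40.
\end{equation}
Every signal with spectrum in
\[
\cT=\bigcup_{i=0}^{d-1}\Bigl[\frac id,\frac{i+\vartheta}d\Bigr]
\]
is a difference of two signals of the class. For $\cM$, this is
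because $\cT$ is a union of at most $2N$ intervals of length $B$. For
$\cN$, we halve each of its $d\le N$ intervals.

Let $y$ be in the range of $\Pi$, and let $a\in\Z$. Define $x$ by
$x(a+dn)=y[n]$ and $x=0$ at the other integers. Its spectrum lies in
$\cT$, so
\begin{equation}\label{alongAP}
\sum_{n:\ a+dn\in R'}|y[n]|^2\ge\alpha\|y\|^2.
\end{equation}
Put
\[
\epsilon=\frac{\theta}{4\kappa^2\ell^2},\qquad
\Delta=1+C_0\log(4\ell^2)\log(1/\epsilon).
\]
For $n\le\ell^2$, the value of the trace and (\ref{plunge}) show that
$\Pi D_n\Pi$ has at least $\vartheta n-\Delta$ eigenvalues in
$[1-\epsilon,1]$. A unit vector in the span of their eigenvectors has
energy at most $\epsilon<\alpha$ outside the $n$ coordinates. By
(\ref{alongAP}), it cannot vanish at all the sampled ones among these
coordinates. Comparing dimensions, we obtain
\begin{equation}\label{short}
|R'\cap Q|\ge\vartheta|Q|-\Delta
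\end{equation}
for every progression $Q$ of step $d$ and length at most $\ell^2$.

\emph{Step 4: a large surplus is rare.} Cut a progression of step $d$
and length $\ell^2$ into consecutive pieces $Q_1,\dots,Q_\ell$ of
length $\ell$. The variables $Y_i=|R'\cap Q_i|-\vartheta\ell$ are
identically distributed, and $-\Delta\le Y_i\le\ell$. Suppose that
$h$ of them exceed $\Delta$. The other pieces form at most $h+1$
progressions, each of which satisfies (\ref{short}). It follows that
\[
\sum_iY_i\ \ge\sum_{Y_i>\Delta}Y_i-(h+1)\Delta
=\sum_i(Y_i-\Delta)_+-\Delta.
\]
Taking expectations gives
$\E(Y_1-\Delta)_+\le(\theta-\vartheta)\ell+\Delta/\ell$. Since
$|Y_1|\le\Delta+(Y_1-\Delta)_+$, we conclude from (\ref{slack}) that
\[
V_d\le\E Y_1^2\le2\Delta^2+2\ell\,\E(Y_1-\Delta)_+
\le4\Delta^2+\theta\ell/20.
\]
By (\ref{varlow}), $\Delta\ge\sqrt{\theta\ell/80}\ge\sqrt{\Omega\ell/40}$.
On the other hand, $\Delta\le C_1\log\ell\,\log(\ell\kappa/\Omega)$ for
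an absolute constant $C_1$. This proves (\ref{long}).
\end{IEEEproof}

Fix $\Omega\le1/5$ and let $N\to\infty$. Theorem~\ref{ThLong} gives
$\kappa(R)\ge\exp(N^{1/4-o(1)})$ when $\eta\le N^{-1/2}$, and
$\kappa_{\cN}(R)\ge\exp(N^{1/2-o(1)})$ when $\eta\le1/N$. Taking
$\ell=\lceil(\log N)^{2+\delta}\rceil$ for any fixed $\delta>0$ shows
that $\kappa(R)$ can be polynomial in $N$ only if
$\eta\ge(\log N)^{-2-o(1)}$.

\section{Pattern constructions}\label{SecUpper}

We now show that the exponent in Theorem~\ref{ThMain} is nearly
attained by a randomized pattern, and that it can be lowered by
raising the rate.

\subsection{Randomly dilated patterns}

Let the pattern $C\subset\Z_L$ be drawn at random, with $|C|=p=2N$.
Let $S\subset\Z_L$, $|S|=p$, be fixed independently of the draw. For
example, $S$ may contain the frequency bins of two given signals that
occupy $N$ bins each. Writing $g_C(S)$ for the noise gain, define
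\[
\rho(p,L)=\inf_{\text{law of }C}\ \max_{|S|=p}\
\bigl(\E\log^2g_C(S)\bigr)^{1/2}.
\]
Up to the base of the logarithm, this is the root mean square number
of bits lost to the noise gain.

\begin{theorem}[Randomized patterns]\label{ThRand}
If $L$ is prime and $p=2N\le L/2$, then
\[
\tfrac12(\sqrt N-1)\ \le\ \rho(p,L)\ \le\ 2(\sqrt{2N}+3)(1+\log L).
\]
The upper bound holds for the pattern
$C=\{0,d,\dots,(p-1)d\}\bmod L$, with $d$ uniform on
$\{1,\dots,L-1\}$.
\end{theorem}

Random dilation is a familiar way of improving the conditioning of
Prony's method \cite{GLL}. The theorem shows that, at the minimal
rate, no other randomization improves its logarithmic noise gain by
more than a factor of order $\log L$.

\begin{IEEEproof}
The supports $S_d$ in the proof of Theorem~\ref{ThMain} do not depend
on $C$. By (\ref{eachd}) and (\ref{parseval}), for any law of $C$
there is a $d$ with $\E(1+2\log g_C(S_d))^2\ge N$. The triangle
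inequality gives the lower bound.

For the stated pattern, $\mb A_S$ is the Vandermonde matrix with nodes
$e(dk/L)$, $k\in S$. The rows of its inverse are the coefficient
vectors of the Lagrange polynomials $\lambda_k$. By Parseval's
identity on $\Z_L$, row $k$ has norm at most
$\max_n|\lambda_k(e(n/L))|$. Define on $\Z_L$
\[
h(n)=\log|1-e(n/L)|\quad(n\ne0),\qquad h(0)=0,\qquad
u(n)=\sum_{k\in S}h(n-dk).
\]
At the nodes, $\lambda_k$ equals $0$ or $1$. At the other points,
\[
\log|\lambda_k(e(n/L))|=u(n)-u(dk)-h(n-dk)\le2\max|u|+\log L,
\]
because $|1-e(n/L)|\ge4/L$ for $n\ne0$. Hence
$g_C(S)\le pL\exp(2\max|u|)$.

Let $H=\sum_{\nu=1}^{L-1}1/\nu\le1+\log L$. For $n\ne0$ we have
$h(n)=-\sum_{\nu\ge1}\cos(2\pi\nu n/L)/\nu$. By partial summation, the
terms with $\nu\ge L$ contribute at most
$1/(L|\sin(\pi n/L)|)\le1/(2|n|)$ in absolute value, where $|n|$ is
the distance from $n$ to $L\Z$. These errors sum to at most $H$ over
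$n\neq0$. At $n=0$ the truncated series differs from $h$ by $H$.
Therefore, with $\widehat S(\nu)=\sum_{k\in S}e(\nu k/L)$,
\[
\max|u|\le2H+\sum_{\nu=1}^{L-1}\frac{|\widehat S(\nu d)|}{\nu},
\]
and so
\begin{equation}\label{vander}
\log g_C(S)\le2\log L+4H+2\sum_{\nu=1}^{L-1}
\frac{|\widehat S(\nu d)|}{\nu}.
\end{equation}
Since $L$ is prime, $\nu d$ is uniform on the nonzero residues. As in
(\ref{parseval}), $\E|\widehat S(\nu d)|^2\le p$. The root mean square
of the right side of (\ref{vander}) is thus at most
$2\log L+4H+2H\sqrt p$, which proves the upper bound.
\end{IEEEproof}

Inequality (\ref{vander}) also marks the limit of our method for
deterministic patterns. Let $L\equiv1\pmod4$ be prime, and let $C$ be
the set of nonzero quadratic residues. Gauss sums give
$|\gamma(d)|\le(1+\sqrt L)/2$ for $d\ne0$. Exchanging rows and columns
in (\ref{vander}), we find that $\log g_C(S)=O(\sqrt p\log p)$ for
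\emph{every} arithmetic progression $S\subset\Z_L$ of length $p=|C|$.
A larger power of $N$ in Theorem~\ref{ThMain} would have to come from
other supports.

\subsection{Patterns at higher rates}

The next construction is the product code of Elias \cite{Elias},
written as a sampling pattern. Its proof, which follows the error
through the usual decoder, is in Appendix~\ref{AppProduct}.

\begin{proposition}\label{PropProd}
Let $L=q_1\cdots q_n\le1/(BT)$, with the $q_i$ pairwise coprime. Let
$1\le m_i\le q_i$ be integers with $\prod_i(m_i+1)>2N$. The pattern
\[
C=\{c\in\Z_L:\ (c\bmod q_i)<m_i\text{ for some }i\}
\]
has $\kappa(R)\le2^{q_1+\dots+q_n}$.
\end{proposition}

Fix $n$ and $\Omega<1/2$, and let $N\to\infty$. Take for the $q_i$
the $n$ largest primes below $(BT)^{-1/n}$, and put
$m_i=\lfloor(2N/L)^{1/n}q_i\rfloor$. Then $\log\kappa(R)=O(N^{1/n})$,
while the fraction of the grid that is kept tends to
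$1-(1-(2\Omega)^{1/n})^n<1$. For $n\ge3$ these sub-Nyquist patterns are
eventually better conditioned than every pattern with $L\le1/(BT)$
and $p=2N\le L/2$. For $n=1$ we recover the bunched pattern, with
$\kappa(R)\le2^L$.

\subsection{Comparison}

Table~\ref{Tab} collects the results. Only the last row is above the
minimal rate.

\begin{table}[h]
\centering
\caption{Growth of the condition number as $N\to\infty$}\label{Tab}
\begin{tabular}{|l|l|l|}
\hline
Sampler & Assumptions & Bound\\
\hline
Any pattern, $p=2N$ & $4N\le L\le1/(BT)$ &
$\log\kappa\ge(\sqrt N-1)/2$\\
Any $p$ delays, rate $2NB$ & $1/(BT)\ge16N^2$ &
$\log\kappa\ge(N/\sqrt{2p}-1)/2$\\
Any subset of $T\Z$, rate $2NB$ & fixed $\Omega\le1/5$ &
$\log\kappa\ge N^{1/4-o(1)}$\\
Random dilation, $p=2N$ & prime $L\ge4N$, fixed $S$ &
$(\E\log^2g)^{1/2}=O(\sqrt N\log L)$\\
Product pattern, sub-Nyquist & fixed $n$, fixed $\Omega<1/2$ &
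$\log\kappa=O(N^{1/n})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

The sampler of \cite{ME} determines $N$-band signals from $2N$ cosets.
We proved that, when it keeps at most half of the grid, its condition
number grows at least like $\exp(\sqrt N/2)$ for every pattern.
Superpolynomial growth persists for arbitrary delays when the spectrum
is sufficiently sparse, and for arbitrary subsets of the grid of
minimal density at fixed occupation of at most $1/5$. For randomized
patterns of prime length and fixed supports, the exponent is optimal
up to a factor $\log L$.

Two questions are not settled here. At fixed occupation, the best
deterministic pattern with $2N$ cosets lies between $\exp(c\sqrt N)$
and $\exp(O(N))$, and we do not know its order. In addition, our lower
bounds do not cover sampling off the Nyquist grid at fixed occupation.

\appendices

\section{Proof of Lemma~\ref{LemPower}}\label{AppPower}

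The Fej\'er kernel $K(t)=\sum_{|d|\le D}(1-\frac{|d|}{D+1})e(dt)$ is
nonnegative, and $K(0)=D+1$. Its coefficients with $d\ne0$ sum to $D$.
Let $\Gamma=\max_{1\le d\le D}|\gamma(d)|$. Expanding
$|\gamma(d)|^{2q}$ gives
\[
p^{2q}+D\,\Gamma^{2q}\ \ge\sum_{i_1,\dots,i_q}\ \sum_{k_1,\dots,k_q}
K(\tau_{i_1}+\dots+\tau_{i_q}-\tau_{k_1}-\dots-\tau_{k_q}).
\]
Keep only the terms in which the $i$'s are distinct and the $k$'s are
a permutation of them. Then
\[
p^{2q}+D\,\Gamma^{2q}\ge(D+1)\,q!\;p(p-1)\cdots(p-q+1).
\]
For $q=1$ and $D=2p$ this gives $\Gamma^2\ge(p+1)/2$. For $q\le p/2$,
put $W=(qp/(2\mathrm{e}))^q$. Since $q!\ge2(q/\mathrm{e})^q$, the right
side is at least $2DW$. If $D\ge(2\mathrm{e}p/q)^q$, then
$p^{2q}\le DW$, and so $\Gamma^{2q}\ge W$.

\section{Proof of Proposition~\ref{PropProd}}\label{AppProduct}

First let $\mb v$ be a vector on $\Z_q$, supported on a set of $m\ge1$
points. The distances from one $q$th root of unity to all the others
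have product $q$, and each is at most $2$. A Lagrange polynomial for
$m$ of these roots is therefore bounded on the unit circle by
$2^{m-1}/(q\,2^{m-q})=2^{q-1}/q$. The inverse Vandermonde matrix thus
has norm at most $2^{q-1}/\sqrt q$. If $\mb H$ consists of the first
$m$ rows of the unitary Fourier matrix, it follows that
\begin{equation}\label{oneD}
\|\mb v\|\le2^{q-1}\|\mb H\mb v\|.
\end{equation}

Next, for an array $\mb v$ on $\Z_{q_1}\times\dots\times\Z_{q_n}$, let
$\mb H_i$ act as above in coordinate $i$, with $m=m_i$. We claim that
if $\mb v$ has fewer than $\prod_i(m_i+1)$ nonzero entries, then
\begin{equation}\label{prodclaim}
\|\mb v\|\le\sum_{i=1}^na_i\|\mb H_i\mb v\|,\qquad
a_i=2^{q_i-1}\Bigl(1+\sum_{k<i}a_k\Bigr).
\end{equation}
For $n=1$ this is (\ref{oneD}). For $n>1$ write $\mb v=\mb v'+\mb v''$,
where $\mb v'$ retains the lines in direction $n$ that have at most
$m_n$ nonzero entries. By (\ref{oneD}),
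$\|\mb v'\|\le2^{q_n-1}\|\mb H_n\mb v\|$. Fewer than
$\prod_{i<n}(m_i+1)$ lines remain. The induction hypothesis therefore
applies to each slice of $\mb v''$ with fixed last coordinate. By
Minkowski's inequality and $\|\mb H_i\|\le1$,
\[
\|\mb v''\|\le\sum_{i<n}a_i\|\mb H_i\mb v''\|
\le\sum_{i<n}a_i\bigl(\|\mb H_i\mb v\|+\|\mb v'\|\bigr).
\]
Adding the bound on $\|\mb v'\|$ proves (\ref{prodclaim}). Note that
$1+\sum_ia_i=\prod_i(1+2^{q_i-1})\le2^{q_1+\dots+q_n}$.

Finally, the Chinese remainder theorem identifies the Fourier
transform on $\Z_L$ with the one on the product group. The pattern
contains every row with $(c\bmod q_i)<m_i$, so
$\|\mb H_i\mb v\|\le\|\mb A\mb v\|/\sqrt L$ for each $i$. For every
$\mb v$ with at most $2N$ nonzero entries we obtain
\[
2^{-(q_1+\dots+q_n)}\|\mb v\|\le\|\mb A\mb v\|/\sqrt L\le\|\mb v\|.
\]
Since $B\le1/(LT)$, the vector $\mb x(f)$ of a difference of two
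signals in $\cM$ has at most $2N$ nonzero entries for almost every $f$.
The proposition follows from (\ref{fiber}).

\end{document}
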